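# On the local semidefinite representability of the copositive cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

For $n\ge5$ the copositive cone $\mathcal{COP}^n$ is not a spectrahedral shadow. We locate this failure. Outside a semialgebraic set of codimension 11, whatever the order $n$, the cone coincides near each of its points with a spectrahedral shadow. At the points of a set of codimension 12 it does not. Both sets are given by explicit rank conditions on the positive semidefinite principal submatrices which support a zero. As a consequence, the feasible set of a generic copositive program in at most 10 variables is a spectrahedral shadow, for every $n$. For $n\ge5$ and 12 or more variables this is false on a non-empty open set of data. The case of 11 variables remains open.

**Keywords:** copositive matrix, spectrahedral shadow, minimal zero, exact relaxation

## 1 Introduction

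A real symmetric $n\times n$ matrix is *copositive* if its quadratic form is nonnegative on $\mathbb R^n_+$. These matrices make up a closed convex cone $\mathcal{COP}^n$ in the space $\mathcal S^n$ of symmetric matrices. A *copositive program in $m$ variables* optimizes a linear function over a set

$$\{t\in\mathbb R^m\mid A_0+t_1A_1+\dots+t_mA_m\in\mathcal{COP}^n\}.\tag{1}$$

Such programs and their duals express a large class of non-convex problems [5]. They are usually attacked by semidefinite relaxations, and one wants to know when a relaxation can be exact. The most general form of this question is whether (1) is a *spectrahedral shadow*, i.e., an affine image of the solution set of a linear matrix inequality.

For $n\le4$ the answer is positive by Diananda's theorem [6], and for $m\le2$ it is positive by a theorem of Scheiderer [20]. Bodirsky, Kummer and Thom [3] proved that $\mathcal{COP}^n$ is not a spectrahedral shadow for $n\ge5$, see [19] for an extension to symmetric cones. Their proof uses degenerating diagonal scalings of the Horn matrix. Indeed, the unit diagonal section of $\mathcal{COP}^5$ does have a semidefinite description [8]. This raises the question of where in the cone the obstruction is located.

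The local structure of $\mathcal{COP}^n$ was studied infinitesimally in [9]. In [15] Hildebrand decomposed the cone according to the extended supports of the minimal zeros, and showed that each piece is cut out locally by determinantal equations. We ask when a whole neighbourhood of a matrix in $\mathcal{COP}^n$ has an exact semidefinite description. The answer involves rank conditions of the same kind, on index sets lying between the support of a minimal zero and its complementary index set.

We prove that such a description exists near every *regular* matrix (Theorem 2.6) and near no *obstructed* matrix (Theorem 3.3). Both classes are defined below. For every $n\ge5$ the non-regular matrices have codimension 11 in $\mathcal S^n$, and the obstructed ones have codimension 12.

These numbers do not depend on $n$. Hence for $m\le10$ and generic data the set (1) is a spectrahedral shadow, however large the matrices are. For $m\ge12$ and $n\ge5$ there is a non-empty open set of data for which it is not (Theorem 4.2). We do not decide the case $m=11$, and we give no bound on the size of the semidefinite description.

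The positive result concerns the entire feasible set, including the singular points of its boundary. It thus differs from generic finite convergence for a single objective [18], and from the criteria of Helton and Nie [13], which need smoothness and curvature assumptions on the defining inequalities. Our relaxations combine partitions of the orthant, as in [4, 1], with linear multipliers, as in [8]. The use of infinitesimals to obtain uniform certificates follows Scheiderer [20]. The negative result builds on the sums of squares criterion of [21] and on ideas from [3].

Section 2 contains the positive result and Section 3 the obstruction. In Section 4 we apply both to the sets (1) and give examples. Section 5 collects open problems.

### 1.1 Notations and definitions

We identify a symmetric matrix $A$ with its forms $A(x)=x^TAx$ and $A(x,y)=x^TAy$. For an index set $I$ we write $A_I$ for the principal submatrix, $x_I$ for the sub-vector, and $\mathbb R^I$ for the coordinate subspace. The all-ones vector is $\mathbf 1$, the standard simplex is $\Delta$, and $\circ$ is the element-wise product.

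Let $A\succeq0$ be indexed by $J$, and let $I\subset J$. The *Schur complement* $B=A/A_I$ is the form $w\mapsto\min_{u\in\mathbb R^I}A(u+w)$ on $\mathbb R^{J\setminus I}$. For $K\subset J\setminus I$ we have

$$\operatorname{corank}A_{I\cup K}=\operatorname{corank}A_I+\operatorname{corank}B_K,\qquad A/A_{I\cup K}=B/B_K.\tag{2}$$

Spectrahedral shadows are closed under intersections, sums, affine images and pre-images, and passage to the dual cone [17].

**Definition 1.1.** The cone $\mathcal{COP}^n$ is *locally semidefinite* at $A\in\mathcal{COP}^n$ if some spectrahedral shadow $S\subset\mathcal{COP}^n$ contains all copositive matrices in a neighbourhood of $A$.

Equivalently, the intersection of $\mathcal{COP}^n$ with a small cube around $A$ is a spectrahedral shadow.

**Definition 1.2.** Let $A\in\mathcal{COP}^n$. A pair of index sets $I\subset J$ is *critical* if $A_J\succeq0$, and $A_I$ has corank 2 and a non-zero nonnegative kernel vector. We call $A_J/A_I$ the *residual* of the pair.

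- $A$ is *regular* if every residual either has order at most 2, or has order 3 and positive definite $2\times2$ principal submatrices.
- $A$ is *obstructed* if some residual has order at least 3 and a zero diagonal element.

A *zero* of $A$ is a non-zero vector $u\ge0$ with $A(u)=0$. It is *minimal* if its support is minimal among those of zeros. In this case $A_{\operatorname{supp}u}$ is positive semidefinite of corank 1 [14, Lemma 3.7]. Following [15], put $\operatorname{comp}u=\{j\mid(Au)_j=0\}$. For every critical pair there is then a minimal zero $u$ with

$$\operatorname{supp}u\subsetneq I\subset J\subset\operatorname{comp}u.\tag{3}$$

## 2 Semidefinite descriptions near regular matrices

We first reduce to the case of positive semidefinite matrices.

**Lemma 2.1.** *Let $A\in\mathcal{COP}^n$. Let $\mathcal J$ be the family of index sets $J$ such that $A_J$ is positive semidefinite and has a non-zero nonnegative kernel vector. A matrix $A'$ sufficiently close to $A$ is copositive as soon as $A'_J$ is copositive for all $J\in\mathcal J$.*

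*Proof.* Let $A^k\to A$ be non-copositive, and let $w^k$ minimize $A^k$ over $\Delta$. On a sub-sequence the $w^k$ have a common support $J$ and converge to a zero $u$ of $A$. By the optimality conditions, $(A^kw^k)_J=A^k(w^k)\mathbf 1$, and $A^k_J$ is positive semidefinite on $\mathbf 1^\perp$. In the limit $A_Ju_J=0$ and $A_J$ is positive semidefinite on $\mathbf 1^\perp$. Hence $J\in\mathcal J$, while $A^k_J$ is not copositive. □

Next we define the relaxations. Let $\mathcal F$ be a finite set of non-zero linear forms on $\mathbb R^n$ which includes the coordinates. Their kernels cut the orthant into open chambers. For a chamber $\tau$, let $\mathcal F_\tau$ consist of the forms in $\pm\mathcal F$ which are positive on $\tau$. For $\mu\in\mathcal F_\tau$, let $S_{\tau,\mu}$ be the cone of matrices $A$ satisfying an identity

$$\mu(x)A(x)=\sum_{\lambda\in\mathcal F_\tau}\lambda(x)P_\lambda(x)+\sum_{\lambda,\lambda',\lambda''\in\mathcal F_\tau}c_{\lambda\lambda'\lambda''}\,\lambda(x)\lambda'(x)\lambda''(x)$$

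with $P_\lambda\succeq0$ and $c_{\lambda\lambda'\lambda''}\ge0$. These matrices are nonnegative on $\tau$. Hence

$$S_{\mathcal F}=\bigcap_\tau\ \sum_{\mu\in\mathcal F_\tau}S_{\tau,\mu}$$

is a spectrahedral shadow contained in $\mathcal{COP}^n$.

To prove exactness we work in an ultrapower $\mathbb K$ of $\mathbb R$. By Łoś's theorem, first-order statements about real numbers and functions remain true in $\mathbb K$. An element is *finite* if its absolute value is bounded by a real number. It then has a standard part, which we denote by a bar. We write $a\approx b$ if $a-b$ is infinitesimal. These notions apply element-wise to vectors and forms.

Fix a point $\xi\in\mathbb K^n$ with positive elements which lies in the kernel of no non-zero real linear form. For $L\ne\emptyset$, the *direction* of $\xi_L$ is the standard part of $\xi_L/\|\xi_L\|$. We use the following terms for forms over $\mathbb K$.

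- A linear form is *admissible* if it is a nonnegative $\mathbb K$-linear combination of real linear forms which are positive at $\xi$.
- A quadratic form is *elementary* if it is a sum of a positive semidefinite form and products of two admissible forms.
- A quadratic form $q$ is *certified* if $\mu q=\sum_i\lambda_iq_i$, where $\mu$ is a *real* linear form with $\mu(\xi)>0$, the $\lambda_i$ are admissible, and the $q_i$ are elementary.

Elementary forms are certified, and so is the sum of an elementary and a certified form. We shall often use the following observation.

**(P)** *Let $v$ be the direction of $\xi_L$. A finite linear form $\lambda$ in $x_L$ with $\bar\lambda(v)>0$ is admissible. A finite quadratic form $q$ in $x_L$ with $\bar q(v)>0$ is elementary.*

Indeed, choose a real basis of vectors close to $v$, of which $v$ is a positive combination. The dual basis is positive at $\xi$, and in this basis all coefficients of $\lambda$ and $q$ are positive.

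**Lemma 2.2.** *Let $A\in\mathcal{COP}^n$. Suppose that for all $\mathbb K$ and $\xi$ as above, every copositive matrix over $\mathbb K$ with standard part $A$ is certified. Then some $S_{\mathcal F}$ contains all copositive matrices in a neighbourhood of $A$.*

*Proof.* Suppose not. For each $\mathcal F$ choose a copositive matrix $A^{\mathcal F}$ within distance $1/|\mathcal F|$ of $A$, a chamber $\tau$ with $A^{\mathcal F}\notin\sum_\mu S_{\tau,\mu}$, and a point $\xi^{\mathcal F}\in\tau$. Take an ultrafilter on the set of all $\mathcal F$ which contains $\{\mathcal F\mid\lambda\in\mathcal F\}$ for every $\lambda\ne0$.

In the corresponding ultrapower we obtain a point $\xi$ as above and a copositive matrix with standard part $A$. Its certificate involves only finitely many real linear forms. By Łoś's theorem, for almost all $\mathcal F$ it gives $A^{\mathcal F}\in S_{\tau,\mu}$, a contradiction. □

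We shall eliminate variables until at most five remain. The next lemma treats the final step. It rests on two known results. First, a copositive matrix of order at most 4 is the sum of a positive semidefinite and a nonnegative matrix [6]. Second, a copositive $5\times5$ matrix which is not such a sum equals $T+N$, up to permutation and positive diagonal scaling [7]. Here $N$ is nonnegative with zero diagonal, and with indices modulo 5

$$T_{jj}=1,\quad T_{j,j+1}=-\cos\psi_j,\quad T_{j,j+2}=\cos(\psi_j+\psi_{j+1}),\qquad\psi_j\ge0,\quad\Psi=\sum_j\psi_j<\pi.$$

**Lemma 2.3.** *Let $M$ be a copositive $k\times k$ matrix over $\mathbb K$, and let $y_1,\dots,y_k$ be admissible. Then $M(y_1,\dots,y_k)$ is certified in each of the following cases.*

*(i) $k\le4$.*

*(ii) $k=5$, three of the $y_i$ are distinct coordinate functions, the corresponding principal submatrix of $M$ is finite, and its standard part has positive definite $2\times2$ principal submatrices.*

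*Proof.* By the quoted results we need only treat (ii) with $M=T+N$. Call the three distinguished indices *fixed*. After the scaling, each fixed $y_j$ is a coordinate function times a finite, non-infinitesimal positive factor. So (P) applies to these variables.

Place the indices on a circle of length $\Psi$, with an arc of length $\psi_j$ between $j$ and $j+1$. Put $\varepsilon=\cos(\Psi/2)$ and $G_{kl}=\cos(\Psi/2-t)$, where $t$ is the length of either arc between $k$ and $l$. Then $G_{kl}\ge\varepsilon>0$. For $i,j,k,l$ in cyclic order, the product formula for cosines gives

$$G_{ik}G_{jl}-G_{ij}G_{kl}=\sin t\,\sin t'\ge0,\tag{4}$$

where $t,t'$ are the lengths of the arcs from $j$ to $k$ and from $l$ to $i$.

For each $j$ let $P_j=\big|\sum_{k=j-2}^{j+2}(-1)^ke^{\mathrm i\phi_k}y_k\big|^2$, where $\phi_{k+1}-\phi_k=\psi_k$. Comparing coefficients we get

$$T=P_j+4\varepsilon R_j,$$

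$$R_j=G_{j-2,j+1}\,y_{j-2}y_{j+1}+G_{j-1,j+2}\,y_{j-1}y_{j+2}-G_{j-2,j+2}\,y_{j-2}y_{j+2}.$$

Suppose that $G_{kl}\approx0$ for two fixed indices. Then $\varepsilon\approx0$, the two arcs between them have lengths $\approx0$ and $\approx\pi$, and $T_{kl}\approx\pm1$. Since $|\bar M_{kl}|<1$, we have $T_{kl}\approx-1$ and $\bar N_{kl}>0$.

If $k,l$ are adjacent, then $N$ absorbs the negative term of the form $4\varepsilon R_j$ in which this term is a multiple of $y_ky_l$, and $M$ is elementary. Assume henceforth that $\bar G_{kl}>0$ for all adjacent fixed indices. If $k,l$ are not adjacent, then the three angles on the three-step arc between them are infinitesimal. By our assumption the third fixed index must then be the common neighbour of $k$ and $l$.

Up to symmetry there are two cases.

*Case 1: the fixed indices are $2,4,5$.* By the preceding, $\bar G_{24},\bar G_{25},\bar G_{45}>0$. We can therefore choose $c_2,c_4,c_5>0$ such that $\mu=c_2y_2+c_4y_4+c_5y_5$ is a real form, and both $c_4G_{25}$ and $c_5G_{24}$ lie between $\frac12c_2G_{45}$ and $c_2G_{45}$. We have

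$$\begin{aligned}\sum_{j=2,4,5}c_jy_jR_j={}&(c_2G_{14}-c_4G_{12})\,y_1y_2y_4+(c_2G_{35}-c_5G_{23})\,y_2y_3y_5\\&+(c_4G_{25}+c_5G_{24}-c_2G_{45})\,y_2y_4y_5+G_{13}\,y_1y_3(c_4y_4+c_5y_5).\end{aligned}$$

All coefficients are nonnegative, the first two by (4). Hence $\mu M=\sum_jc_jy_j(P_j+N+4\varepsilon R_j)$ is a certificate.

*Case 2: the fixed indices are $3,4,5$.* We show that $M$ is elementary. Let $(v_3,v_4,v_5)$ be the direction of $(y_3,y_4,y_5)$ at $\xi$. We have

$$R_1=G_{24}y_2y_4+y_3(G_{35}y_5-G_{34}y_4),\qquad R_2=G_{14}y_1y_4+y_5(G_{35}y_3-G_{45}y_4),$$

$$R_3=G_{25}y_2y_5+y_1(G_{14}y_4-G_{15}y_5),\qquad R_5=G_{13}y_1y_3+y_2(G_{24}y_4-G_{23}y_3).$$

Let first $\bar G_{35}=0$. Then $\bar\varepsilon=0$, $\bar N_{35}>0$, and $\bar G_{14}=\bar G_{45}>0$. By (P), the form $4\varepsilon R_1+N$ is elementary if $v_5>0$, the form $4\varepsilon R_2+N$ is elementary if $v_3>0$, and $R_3$ is elementary if $v_3=v_5=0$.

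Let now $\bar G_{35}>0$. One of $R_1,R_2$ is elementary unless $\bar G_{35}v_5\le\bar G_{34}v_4$ and $\bar G_{35}v_3\le\bar G_{45}v_4$. Assume these inequalities. Then $v_4>0$, and by (4)

$$\bar G_{35}(\bar G_{14}v_4-\bar G_{15}v_5)\ge v_4\sin\bar\psi_4\,\sin(\bar\psi_1+\bar\psi_2),$$

$$\bar G_{35}(\bar G_{24}v_4-\bar G_{23}v_3)\ge v_4\sin\bar\psi_3\,\sin(\bar\psi_5+\bar\psi_1).$$

If one of the left-hand sides is positive, then $R_3$ or $R_5$ is elementary. Suppose both vanish. If $\bar\varepsilon=0$, then $\sin\bar\psi_3=\bar G_{34}>0$ and $\sin\bar\psi_4=\bar G_{45}>0$. This forces $\bar\psi_5=\bar\psi_1=\bar\psi_2=0$, contrary to $\bar G_{35}>0$. Thus $\bar\varepsilon>0$, all $\bar G_{kl}$ are positive, and $v_3,v_5>0$. Now $R_3+R_5$ is elementary by (P), and we use $2T=P_3+P_5+4\varepsilon(R_3+R_5)$. □

We come to the elimination step. An inequality holds *near $v$* if it holds on the $\mathbb K$-points of some real closed convex cone with $v$ in its interior. In the next lemma no bound is assumed on the coefficients which involve $y$.

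**Lemma 2.4.** *Let $v$ be the direction of $\xi_L$ and $I=\operatorname{supp}v$. Let*

$$q=\alpha y^2+2y\,\ell(x_L)+B(x_L)$$

*be nonnegative for all $y\ge0$ and all $x_L\ge0$ near $v$. Suppose that $B$ is finite, $\bar B\succeq0$, and $\bar B(v)=0$. Put $c=\operatorname{corank}\bar B_I$. Then*

$$q=P+M(y,z_1,\dots,z_c,x_{L\setminus I}),$$

*where $P\succeq0$, the $z_i$ are admissible, and $M$ is copositive. The block of $M$ belonging to $x_{L\setminus I}$ is finite, with standard part $\bar B/\bar B_I$. If $q$ does not involve $y$, then neither does $M$.*

*Proof.* Let $\mathcal N$ be a real cone as in the hypothesis, so small that $x_I\ge0$ on it. Write $\mathbb R^I=\ker\bar B_I\oplus W$, and equip $W$ with the scalar product $\bar B$. Choose a real $C>0$ such that $w+sv\in\mathcal N$ whenever $w\in W$ and $s\ge C\|w\|$.

Choose a basis $g^1,\dots,g^c$ of $\ker\bar B_I$ in the interior of $\mathcal N$, of which $v$ is a positive combination. For $j\in L\setminus I$ choose $f^j\in e_j+\mathbb R^I$ with $\bar B(f^j,W)=0$. After adding a large multiple of $v$, the vector $f^j$ also lies in the interior of $\mathcal N$.

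For a finite vector $\lambda\in W\otimes\mathbb K$, put $W_\lambda=\{w+\langle\lambda,w\rangle v\mid w\in W\otimes\mathbb K\}$. In terms of $w$, the restriction of $B$ to $W_\lambda$ has a matrix $H\approx\mathrm{Id}$. The $g^i$ and $f^j$ form a basis modulo $W_\lambda$. The corresponding coordinates are finite forms $z_i$ and the $x_j$, $j\in L\setminus I$. Since $\bar z_i(v)>0$, the $z_i$ are admissible.

Let $M$ be the minimum of $q$ over the cosets of $W_\lambda$. Then $q-M\succeq0$, and the minimizer is linear in $(y,z,x_{L\setminus I})$. For $y=0$ the minimizers in the cosets of $g^i$ and $f^j$ are infinitely close to these vectors, and so lie in $\mathcal N$. This also gives the standard part of the last block of $M$.

To prove that $M$ is copositive, it remains to choose $\lambda$ such that the minimizer for $y=1$ in the coset $W_\lambda$ lies in $\mathcal N$. Put $a=\ell(v)$, and write $\ell(w)=\langle b,w\rangle$ on $W$. This minimizer is $w^*+\langle\lambda,w^*\rangle v$, where

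$$w^*=-H^{-1}(b+a\lambda).$$

If $b=0$, take $\lambda=0$. If $a\ne0$ and $b/a$ is finite, take $\lambda=-b/a$. In both cases $w^*=0$. Otherwise $a/\|b\|\approx0$, and we take $\lambda=-2Cb/\|b\|$. Then $w^*/\|b\|\approx-b/\|b\|$, and so $\langle\lambda,w^*\rangle\ge C\|w^*\|$. □

**Lemma 2.5.** *Let $v$ be the direction of $\xi_J$. Let $q$ be a finite form in $x_J$ which is nonnegative for $x_J\ge0$ near $v$, with $\bar q\succeq0$ and $\bar q(v)=0$. Assume the following condition.*

**(H)** *If $\operatorname{supp}v\subset K\subset J$ and $c=\operatorname{corank}\bar q_K\ge2$, then either $c+|J\setminus K|\le4$, or $c=2$, $|J\setminus K|=3$ and $\bar q/\bar q_K$ has positive definite $2\times2$ principal submatrices.*

*Then $q$ is certified.*

*Proof.* We use induction on $|J|$. Let $I=\operatorname{supp}v$ and $L=J\setminus I$. Apply Lemma 2.4 without the variable $y$. If $\operatorname{corank}\bar q_I\ge2$, then (H) and Lemma 2.3 finish the proof.

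Otherwise it remains to certify a copositive form

$$M=\alpha y^2+2y\,\ell(x_L)+B(x_L),\qquad\bar B=\bar q/\bar q_I,$$

where an admissible form is substituted for $y$. This is trivial if $L=\emptyset$. Otherwise let $v'$ be the direction of $\xi_L$ and $I'=\operatorname{supp}v'$.

If $\bar B(v')=0$, we apply Lemma 2.4 to $M$. By (2) and (H) for $K=I\cup I'$, the resulting form is covered by Lemma 2.3.

Let now $\bar B(v')=\beta^2$ with $\beta>0$. If $\alpha=0$, then $\ell$ has nonnegative coefficients, and $M$ is elementary by (P). So we may rescale $y$ to get $\alpha=1$.

As in [16], a coefficient $\ell_j>\sqrt{B_{jj}}$ may be lowered to $\sqrt{B_{jj}}$ without destroying copositivity. For $B_{jj}=0$ this is clear, since row $j$ stays nonnegative. For $B_{jj}>0$ the new form is affine on lines along which $y+\sqrt{B_{jj}}\,x_j$ and the other variables are constant, and it is unchanged where $yx_j=0$. The lowering subtracts an elementary form. Since also $\ell_j\ge-\sqrt{B_{jj}}$, we may assume $\ell$ to be finite.

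By copositivity $\bar\ell(v')\ge-\beta$. If the inequality is strict, choose a real linear form $\lambda$ with $\max(0,-\bar\ell(v'))<\lambda(v')<\beta$. Then

$$M=(y-\lambda)^2+2y(\ell+\lambda)+(B-\lambda^2)$$

is elementary by (P).

If $\bar\ell(v')=-\beta$, write $M=(y+\ell)^2+q'$. Setting $y=-\ell$ shows that $q'=B-\ell^2$ is nonnegative for $x_L\ge0$ near $v'$. Since $\bar q'(v')=0$, we have $\bar q'(v',e_j)\ge0$ for all $j\in L$. Let $J'\supset I'$ be the set of indices with equality. We can write

$$q'=q'_{J'}+\sum_{j\in L\setminus J'}x_j\lambda_j,\qquad\bar\lambda_j(v')=2\bar q'(v',e_j)>0,$$

so by (P) it suffices to certify $q'_{J'}$.

For $j\in J'$ we have $\bar\ell_j=-\bar B(v',e_j)/\beta$. Hence $\bar q'_{J'}$ is the restriction of $\bar B-\bar B(v',\cdot)^2/\beta^2$, which is positive semidefinite. For $I'\subset K\subset J'$ it follows that

$$\operatorname{corank}\bar q'_K=1+\operatorname{corank}\bar B_K=\operatorname{corank}\bar q_{I\cup K},$$

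and $\bar q'_{J'}/\bar q'_K=\bar B_{J'}/\bar B_K$ is a principal submatrix of $\bar q/\bar q_{I\cup K}$. Thus $q'_{J'}$ satisfies (H). The direction of $\xi_{J'}$ is $v'$ and $|J'|<|J|$, so the induction hypothesis applies. □

**Theorem 2.6.** *The cone $\mathcal{COP}^n$ is locally semidefinite at every regular matrix $A$. The set $S$ in Definition 1.1 can be chosen to be a cone.*

*Proof.* Let first $A\succeq0$. We verify the assumption of Lemma 2.2. Let $q$ be copositive with $\bar q=A$, and let $v$ be the direction of $\xi$. If $A(v)>0$, then (P) applies. Otherwise we check (H) for $J=\{1,\dots,n\}$.

Let $K\supset\operatorname{supp}v$ and $c=\operatorname{corank}A_K\ge2$. If $c=2$, then $(K,J)$ is critical, and (H) follows from regularity.

If $c\ge3$, start with the support of a minimal zero inside $K$, and add the other indices of $K$ one at a time. The corank starts at 1 and grows by at most 1 in each step. Let $I$ be the last set with corank 2. Then $(I,J)$ is critical, and by (2) the next index gives a zero diagonal element of its residual. Hence $|J\setminus I|\le2$. Since $c\le2+|K\setminus I|$, we get $c+|J\setminus K|\le4$. By Lemmas 2.5 and 2.2, some cone $S_{\mathcal F}$ has the required property.

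In general, let $\mathcal J$ be as in Lemma 2.1, and let $U$ be a cube around $A$ on which that lemma holds. The matrices $A_J$, $J\in\mathcal J$, are regular and positive semidefinite. Let $S^J$ be the cones just constructed for them. Then

$$S=\{A'\in\mathbb R_+U\mid A'_J\in S^J\ \ \forall\,J\in\mathcal J\}$$

has the required properties. □

## 3 The obstruction

We first describe limits of semialgebraic functions under diagonal scaling. For $t\in\mathbb R^k_{++}$, the notation $t\to\infty$ refers to the iterated limit in which first $t_1\to\infty$, then $t_2\to\infty$, and so on. We take it along a fixed ultrafilter refining this limit, so that bounded quantities converge.

**Lemma 3.1.** *Let $V$ be a finite-dimensional space of semialgebraic functions on $\mathbb R^k_{++}\times\mathbb R_{++}$. There exist $z_0>0$ and finitely many functions $c_i(z)s^{a_i}$, with $c_i$ semialgebraic and $a_i\in\mathbb Q^k$, which have the following property. If $g_t\in V$, and $g_t(t\circ s,z)$ has a finite limit as $t\to\infty$ for all $s>0$ and $0<z<z_0$, then this limit is a linear combination of the $c_i(z)s^{a_i}$.*

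*Proof.* We apply Puiseux expansion successively in each variable, see [2, Sections 2.6 and 3.3]. For each $h\in V$ and all small $z$, either $h(t\circ s,z)$ is eventually zero, or $t^{-a}h(t\circ s,z)\to c(z)s^a$. Here $a\in\mathbb Q^k$, and $c$ is a non-zero semialgebraic germ at $0^+$. We work modulo the functions of the first kind.

Functions with distinct exponents $a$ are linearly independent, so only finitely many exponents occur in $V$. If the leading terms of a basis are dependent, then a change of basis lowers one exponent lexicographically. Hence there is a basis $h_i$ with linearly independent leading terms $c_i(z)s^{a_i}$.

Write $g_t=\sum_i\gamma_i(t)t^{-a_i}h_i$. Evaluation at finitely many points where the leading terms are independent shows that the $\gamma_i(t)$ have finite limits. □

The next lemma contains the obstruction. The idea of exploiting the irreducibility of a Fermat curve is taken from the treatment of the Horn form in [3, Example 3.4]. Here it forces a certain multiplier to lie in a finite-dimensional function space, and a second scaling limit then gives a contradiction.

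**Lemma 3.2.** *Let $B\in\mathcal S^2$ be positive definite, and let $\Lambda:\mathcal S^3\times\mathbb R^{3\times2}\to\mathcal S^2$ be linear. Let $\mathcal L$ be the affine space of matrices*

$$\begin{pmatrix}X&Y\\Y^T&B+\Lambda(X,Y)\end{pmatrix}.$$

*Let $\mathcal N$ be a neighbourhood of $e_1$ in $\mathbb R^5_+$. Then no spectrahedral shadow $S$ of forms which are nonnegative on $\mathcal N$ contains all copositive matrices of $\mathcal L$ close to $0_3\oplus B$.*

*Proof.* Suppose that $S$ exists. We may assume $\mathcal N$ to be a semialgebraic cone.

*Step 1: sums of squares.* We recall an argument from [12, 21, 10]. Write $S=\{\pi(w)\mid Q(w)\succeq0\}$ with $\pi,Q$ affine and the inequality strictly feasible. By semidefinite duality, for each $x\in\mathcal N$ there are $Z(x)\succeq0$ and $c(x)\ge0$ such that $x^T\pi(w)x=\langle Z(x),Q(w)\rangle+c(x)$ for all $w$. They can be chosen semialgebraic in $x$. Let $V$ be spanned by $\sqrt c$ and the elements of $Z^{1/2}$, extended by zero outside $\mathcal N$. On $\mathcal N$, every form in $S$ is a sum of $\dim V$ squares of functions in $V$.

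*Step 2: a family of copositive forms.* After scaling $x_4$ and $x_5$ we have $B=u^2+x_5^2$ with $u=x_4+\beta x_5$. For small $\kappa>0$ put $u_\kappa=u\cos\kappa+x_5\sin\kappa$ and $r=s_1-s_2+s_3$, and define

$$q_\kappa(s,x_4,x_5)=r^2-2s_1u_\kappa+2s_2(u+2\kappa x_5)-2s_3u+B.$$

For every number $p$ we have

$$q_\kappa-(r-p)^2=2s_1(p-u_\kappa)+2s_2(u+2\kappa x_5-p)+2s_3(p-u)+B-p^2.$$

This is nonnegative for all $s\ge0$ if and only if

$$\max(u,u_\kappa)\le p\le u+2\kappa x_5,\qquad p^2\le B.\tag{5}$$

For $x_4,x_5\ge0$ and small $\kappa$, the value $p=\max(u,u_\kappa)$ satisfies (5), because $u\ge-|\beta|x_5$. Hence $q_\kappa$ is copositive.

For $t\in\mathbb R^3_{++}$ put $\delta=1/\min_it_i$ and $\theta=1-\sqrt\delta$. Let $q_{\kappa,t}\in\mathcal L$ have the same first three rows as the form $q_\kappa(x_1/t_1,x_2/t_2,x_3/t_3,\theta x_4,\theta x_5)$. For small $\delta$ its lower block is $B+O(\delta)\succeq\theta^2B$. Thus $q_{\kappa,t}$ is copositive and tends to $0_3\oplus B$, so it eventually lies in $S$.

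The points $(t\circ s,1,z)$ eventually lie in $\mathcal N$, and $q_{\kappa,t}(t\circ s,1,z)\to q_\kappa(s,1,z)$. By Step 1 and Lemma 3.1,

$$q_\kappa(s,1,z)=\sum_\nu g_\nu(s,z)^2\qquad(s>0,\ 0<z<z_0),$$

where the $g_\nu$ are linear combinations of finitely many functions $c_i(z)s^{a_i}$. Neither these functions nor $z_0$ depend on $\kappa$.

*Step 3: selection of $p$.* Fix $\kappa$ and $z$. By comparison of Newton polytopes, the exponents occurring in $g_\nu$ are nonnegative, and $g_\nu$ has degree at most 1 in $s$.

Let $D$ be a common denominator of the exponents. In the variables $s_i^{1/D}$, the form $r$ defines an irreducible Fermat curve of degree $D$. So a homogeneous component of $g_\nu$ which vanishes on $\{s>0\mid r=0\}$ is a multiple of $r$ if it has degree 1, and is zero if it has smaller degree.

The squares of the components of degree 1 sum to $r^2$. Hence $g_\nu=\gamma_\nu r+h_\nu$, where $\sum_\nu\gamma_\nu^2=1$ and $\deg h_\nu<1$. On $\{r=0\}$ the function $\sum_\nu h_\nu^2=q_\kappa$ grows at most linearly. If the largest degree among the $h_\nu$ exceeded $\frac12$, the components of that degree would vanish there, and so be zero. Thus $\deg h_\nu\le\frac12$. In the identity

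$$2r\sum_\nu\gamma_\nu h_\nu=q_\kappa-r^2-\sum_\nu h_\nu^2$$

the right-hand side now has degree at most 1. Therefore $\sum_\nu\gamma_\nu h_\nu$ does not depend on $s$. Call it $-p_\kappa(z)$. By the Cauchy–Schwarz inequality,

$$q_\kappa-(r-p_\kappa)^2=\sum_\nu h_\nu^2-p_\kappa^2\ge0.$$

So $p_\kappa(z)$ satisfies (5) at $(x_4,x_5)=(1,z)$. Moreover, $-p_\kappa$ is the sum over $\nu$ of the coefficient of $s_1$ in $g_\nu$ times the constant coefficient of $g_\nu$. Hence all functions $f_\kappa=p_\kappa-u$ lie in the finite-dimensional space spanned by $u=1+\beta z$ and the products $c_ic_j$.

*Step 4: the contradiction.* Put $z=\kappa\zeta$ and let $\kappa\to0$. By (5), the functions $\kappa^{-2}f_\kappa(\kappa\zeta)$ have a limit $f$ along an ultrafilter, and

$$\max\Big(0,\zeta-\frac12\Big)\le f(\zeta)\le\min\Big(2\zeta,\frac{\zeta^2}2\Big)\qquad\forall\,\zeta>0.$$

By Lemma 3.1, applied in the single variable $1/z$, the function $f$ is a finite linear combination of powers of $\zeta$. The behaviour at 0 shows that all exponents are at least 2. The behaviour at infinity shows that all are at most 1. So $f=0$, which contradicts the lower bound. □

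**Theorem 3.3.** *The cone $\mathcal{COP}^n$ is not locally semidefinite at any obstructed matrix.*

*Proof.* Local semidefiniteness is an open condition on $\mathcal{COP}^n$. We may therefore replace the obstructed matrix $A$ by arbitrarily close copositive matrices.

By (2) there are index sets $I\subset J$ with $|J\setminus I|=2$ and $A_J\succeq0$, such that $K=\ker A_I$ has dimension 3 and contains a non-zero nonnegative vector. Add a small positive number to all elements of $A$ outside $A_J$. Then all sets in the family $\mathcal J$ of Lemma 2.1 are subsets of $J$. Replacing $A_J$ by a nearby copositive matrix thus preserves copositivity. So we may assume $J=\{1,\dots,n\}$.

Adding a small multiple of the projector onto $K^\perp$, we get $\ker A=K$. We then apply a congruence close to the identity which preserves $\mathbb R^I$. In this way we can assume that $K$ contains a positive vector of $\mathbb R^I$, and that any three coordinates from $I$ are independent on $K$. Let $v$ be a vertex of the polygon $K\cap\Delta$. Exactly two coordinates $x_a,x_b$ from $I$ vanish at $v$. With $J\setminus I=\{j,l\}$, put

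$$\pi(x)=(\mathbf 1^Tx,x_a,x_b,x_j,x_l).$$

The map $\pi$ is surjective, sends $\mathbb R^n_+$ into $\mathbb R^5_+$, and maps $K$ isomorphically onto $\mathbb R^3\times\{0\}$. In particular, $A$ is positive definite on $\ker\pi$. Let $E\supset K$ be the $A$-orthogonal complement of $\ker\pi$. Then

$$A=P+\pi^T(0_3\oplus B)\pi,\qquad P\succeq0,\quad\ker P=E,\quad B\succ0.$$

If $M$ is copositive, then so is $P+\pi^TM\pi$. Conversely, if the latter matrix is copositive, then $M$ is nonnegative on $\pi(E\cap\mathbb R^n_+)$. This set is a neighbourhood of $\pi(v)=e_1$ in $\mathbb R^5_+$. A set $S$ as in Definition 1.1 would thus pull back under $M\mapsto P+\pi^TM\pi$ to a set excluded by Lemma 3.2. □

## 4 Generic sections of the copositive cone

**Lemma 4.1.** *For $n\le4$ all copositive matrices are regular. For $n\ge5$ the non-regular matrices form a semialgebraic set of codimension 11 in $\mathcal S^n$, and the obstructed matrices one of codimension 12.*

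*Proof.* The first claim is clear. Let $(I,J)$ be a critical pair, and choose $I_0\subset I$ with $|I_0|=|I|-2$ and $A_{I_0}\succ0$. The map $A\mapsto A_J/A_{I_0}$ is a submersion on $\{A_{I_0}\succ0\}$. Its value at our matrix is $0_2\oplus B$, where $B$ is the residual.

For a non-regular matrix we can shrink $J$ so that one of two cases occurs. In the first, $B$ has order 4, which gives a set of dimension 10 in $\mathcal S^6$. In the second, $B$ has order 3 and a kernel vector supported on at most two indices, which gives a set of dimension 4 in $\mathcal S^5$. Both sets have codimension 11. For an obstructed matrix we can achieve $A_J/A_{I_0}=0_3\oplus B'$ with $B'\in\mathcal S^2$, which has codimension 12.

These codimensions are attained by bordering the $5\times5$ matrices just described with arbitrary positive elements. □

Below, *generic* means outside a proper algebraic subset.

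**Theorem 4.2.** *(a) Let $n$ be arbitrary and $m\le10$. For generic $A_0,\dots,A_m\in\mathcal S^n$ the set (1) is a spectrahedral shadow. The same holds for generic $A_1,\dots,A_m$ if $A_0$ is any fixed regular matrix.*

*(b) Let $n\ge5$ and $m\ge12$. There is a non-empty open set of tuples $(A_0,\dots,A_m)$ for which (1) is not a spectrahedral shadow.*

*Proof.* (a) Let $\mathcal I$ be the set of non-regular copositive matrices, and fix $A_0\notin\mathcal I$. Write $A(t)=\sum_{i=0}^mt_iA_i$ for $t\in\mathbb R^{m+1}$. For a unit vector $t\ne\pm e_0$, the condition $A(t)\in\mathcal I$ has codimension at least 11 in the space of tuples $(A_1,\dots,A_m)$. The unit sphere has dimension $m\le10$. Hence for a generic tuple no unit vector with $t_0\ge0$ satisfies this condition.

Consider the cone $F=\{t\mid t_0\ge0,\ A(t)\in\mathcal{COP}^n\}$. Its unit vectors form a compact set on which $A(t)$ is regular. By Theorem 2.6 there are finitely many cones $S^1,\dots,S^k\subset\mathcal{COP}^n$, each a spectrahedral shadow, which together cover $A(F)$. Therefore

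$$F=\{t\mid t_0\ge0,\ A(t)\in S^1+\dots+S^k\}$$

is a spectrahedral shadow. So is (1), which is its section by $t_0=1$.

(b) Put $t_0=1$. Consider the affine map sending $t\in\mathbb R^m$ to the 12 independent elements in the first three rows of the leading $5\times5$ block of $A(t)$. We require this map to be surjective. We also require it to have a zero $t^*$ such that $A(t^*)_{\{4,5\}}\succ0$ and all elements of $A(t^*)$ outside the leading block are positive. These conditions define a non-empty open set of tuples.

Near $t^*$, the matrix $A(t)$ is copositive if and only if its leading block is. On a suitable 12-dimensional affine subspace through $t^*$, this block runs bijectively through a space $\mathcal L$ as in Lemma 3.2. If (1) were a spectrahedral shadow, then the set of leading blocks of its points would contradict that lemma. □

**Corollary 4.3.** *Let $n$ be arbitrary and $m\le10$. For generic $A_1,\dots,A_m\in\mathcal S^n$, the convex hull of $\{(A_1(x),\dots,A_m(x))\mid x\in\Delta\}$ is a spectrahedral shadow.*

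*Proof.* Take $A_0=\mathbf 1\mathbf 1^T$ in the proof of (a). The convex hull is the section of the dual cone of $F$ on which the first coordinate equals 1. □

### 4.1 Examples

*Small complementary index sets:* Suppose that $|\operatorname{comp}u\setminus\operatorname{supp}u|\le3$ for all minimal zeros $u$ of $A$. By (3) the matrix $A$ is regular. This condition depends only on the piece of the decomposition in [15] which contains $A$. It holds, e.g., on the orbit of the Horn matrix. Thus $\mathcal{COP}^5$ is locally semidefinite at every point of the orbit used in [3].

*The matrices $0_3\oplus B$:* Let $B\in\mathcal S^2$ be strictly copositive. The minimal zeros are $e_1,e_2,e_3$, each with complementary index set $\{1,\dots,5\}$. The matrix is obstructed if $B\succeq0$ and regular otherwise. So the bound 3 in the previous example cannot be raised. Moreover, local semidefiniteness is not determined by the extended minimal zero support set.

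*Large kernels:* Suppose that $A_J\succeq0$ has corank at least 5 and a non-zero nonnegative kernel vector. The chain of index sets in the proof of Theorem 2.6 yields a residual of order at least 3 with a zero diagonal element. Hence $A$ is obstructed.

## 5 Open problems

- Is $\mathcal{COP}^n$ locally semidefinite at every matrix which is not obstructed? This would extend Theorem 4.2 (a) to $m=11$. The smallest undecided matrices are $0_2\oplus B$, where $B\in\mathcal S^3$ is positive semidefinite with positive diagonal and has a singular $2\times2$ principal submatrix.
- How large must the set $\mathcal F$ be, in terms of the order $n$ and the distance to the non-regular matrices? Lemma 2.2 is a compactness argument and gives no estimate.
- At which points is the completely positive cone locally semidefinite? Corollary 4.3 treats its generic projections, but says nothing about its generic sections.
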